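# Ratio Scores and the Limits of Consistency in Multipartite Ranking

Claude

*Autonomous unpublished manuscript*

### Abstract

For suitably structured pairwise costs, the optimal function in multipartite ranking is a ratio of two weighted sums of class probabilities. We show that this form marks the limit of consistent parametric and convex ranking. The results cover every measure on lists of fixed length that never penalizes the correction of an inversion. If any class of scores with finite VC dimension always attains the Bayes value, then the class of ratios does. A consistent convex surrogate, whether itemwise, pairwise or listwise, exists if and only if the class proportions determine an optimal ratio. In that case an explicit itemwise loss has a square-root regret bound. Each property is equivalent to a rank-two condition on local misranking costs. With three or more categories, both conditions fail for the normalized discounted cumulative gain (NDCG), graded average precision and the volume under the ROC surface. With four or more, the proportional odds model is not consistent for any nontrivial monotone measure.

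## 1 Introduction

Graded labels are common in information retrieval, recommendation and medical diagnosis. The usual approach assigns a score to each instance, sorts by the score, and evaluates the resulting sequence of labels with a ranking measure. Two questions are basic to the statistical theory: which score is optimal, and which learning methods converge to it?

With two categories, the optimal score is the conditional probability of the positive one (Robertson 1977, Clémençon et al. 2008). With $K$ categories, Uematsu and Lee (2013) considered a cost $c_{ji}$ for placing category $j$ above a higher category $i$. Under the condition

$$c_{1K}c_{ji}=c_{1i}c_{jK}-c_{1j}c_{iK}\qquad(j<i),\tag{1}$$

they proved that $E(c_{1Y}|x)/E(c_{YK}|x)$ is optimal and constructed consistent convex risks. Ratios of conditional expectations also appeared in their analysis of ordinal regression boosting, of the discounted cumulative gain (DCG; see also Cossock and Zhang 2008), and of the proportional odds model with $K=3$. For other criteria, optimal scores have been obtained by restricting the distribution, as in Clémençon et al. (2013) for the volume under the ROC surface (VUS) and Nowak-Vila et al. (2023) for the concordance index.

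A separate literature allows arbitrary dependence among the labels in a list and optimizes a free vector of scores for each list. There, NDCG has consistent convex surrogates (Ravikumar et al. 2011). Average precision and the expected reciprocal rank (ERR) have none (Calauzènes et al. 2012; see also Duchi et al. 2013). Calauzènes and Usunier (2020) characterized the measures that have one. Those results do not settle the multipartite problem, in which instances are independent and a score sees one instance at a time.

This paper settles it for all monotone measures. We determine exactly when a fixed score is optimal, when a finite-dimensional family of scores suffices, and when a convex surrogate is consistent. In each case the optimal score must be a ratio. The three cases differ only in what its coefficients may depend on. ERR and binary average precision turn out to have consistent convex surrogates, whereas NDCG has none.

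The closest converse results known to us come from other fields. Transitive skew-symmetric bilinear preferences are represented by ratios (Chew 1983, Fishburn 1983), which is essentially our Theorem 1 for lists of length two. Rothkopf and Smith (1984) proved a related uniqueness theorem for index rules in scheduling. Our main results, Theorems 2 and 3, allow the score to adapt to the distribution. Their proofs represent a ranking by its iterated integrals in a nilpotent group, a representation whose pairwise version appears in Abels and Vinberg (2019). The use of connectedness of surrogate minimizers follows Calauzènes and Usunier (2020).

Section 2 describes the setting and defines local costs. Section 3 characterizes optimal scores, and Section 4 applies the result to ordinal regression. Section 5 treats convex risk minimization. Section 6 classifies standard measures, and Section 7 concludes. Proofs are in the Appendix.

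## 2 Review of Ranking Measures

Let $(X,Y)$ be an instance with a label in $\{1,\dots,K\}$. Write $p(x)$ for the vector of conditional class probabilities and $\pi=E\,p(X)$ for the class proportions. We assume that $p(x)$ lies in the open simplex $\Delta$. Statements about all distributions range over all instance spaces.

For vectors and matrices, write $a(u)=a^\top u$, $A(u,v)=u^\top Av$ and $a\wedge b=ab^\top-ba^\top$. The standard basis is $e_1,\dots,e_K$. A *score* is a measurable function $s:\Delta\to\mathbb R$. A *ratio* is a score

$$r(p)=\frac{a(p)}{b(p)},$$

where $a$ and $b$ are linearly independent and $b\ge0$.

A *ranking measure* is a function $M:\{1,\dots,K\}^n\to\mathbb R$, $n\ge2$, of the labels read from the top of a list. Given a real-valued ranking function $f$, sort $n$ independent copies of $(X,Y)$ by decreasing $f$, breaking ties at random. The utility of $f$ is

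$$U(f)=E\,M(Y_{(1)},\dots,Y_{(n)}).$$

Let $U^*$ be the supremum of $U$, where $f$ may also use independent noise. We call $f$ *Bayes* if $U(f)=U^*$.

For label sequences $\alpha,\beta$ of total length $n-2$, define the skew-symmetric *swap matrix* $D_{\alpha\beta}$ with entries

$$D_{\alpha\beta}(j,k)=M(\alpha,j,k,\beta)-M(\alpha,k,j,\beta).$$

Throughout, $M$ is *monotone*, meaning that $D_{\alpha\beta}(j,k)\ge0$ for $j>k$, and *nontrivial*, meaning that some swap matrix is nonzero. Nothing else is assumed about $M$.

### 2.1 Local Misranking Costs

A *rank variable* for $f$ is a variable $\tau\in[0,1]$ with a density, generated from $X$ and independent noise, such that sorting by increasing $\tau$ reproduces the ranking by $f$. The randomized quantile transform gives a uniform one.

Fix $t\in[0,1]$ and draw $n-2$ independent instances. Let $\alpha$ and $\beta$ be the ordered labels of those with $\tau<t$ and $\tau>t$, respectively. The *local cost matrix* is

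$$C_t=E\,D_{\alpha\beta}.$$

For $j>k$, its $(j,k)$ entry is the expected cost of inverting two adjacent items with labels $j$ and $k$ at position $t$. We consider three conditions on $M$.

- **(A)** All swap matrices are multiples of one matrix of rank two.
- **(B)** For each $\pi$, the local cost matrices of all rankings, under all distributions with proportions $\pi$, are multiples of one matrix of rank two.
- **(C)** For each distribution and each ranking function, the matrices $C_t$, $0\le t\le1$, are multiples of one matrix of rank two.

Clearly (A) implies (B), and (B) implies (C). Section 6 shows that neither implication can be reversed.

## 3 Optimal Scores for General Measures

Call a class $\mathcal S$ of scores *complete* if

$$\sup_{s\in\mathcal S}U(s\circ p)=U^*$$

for every distribution under which $p(X)$ has a density on $\Delta$. We begin with classes that have one member.

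**Theorem 1.** *The following are equivalent.*

*(i) Some single score is complete.*

*(ii) There is a ratio $r$ such that, for any $n$ independent labels with laws in $\Delta$, sorting by $r$ maximizes the expectation of $M$ over all permutations.*

*(iii) Condition (A) holds.*

Learning methods usually have thresholds, weights or other parameters that adapt to the distribution, so Theorem 1 does not decide their consistency. To cover them, define the *VC dimension* of $\mathcal S$ as that of the sets $\{(p,q):s(p)>s(q)\}$, $s\in\mathcal S$. This restricts only the map from class probabilities to scores. The dependence of $p(x)$ on $x$ remains arbitrary.

**Theorem 2.** *The following are equivalent.*

*(i) Some class of scores with finite VC dimension is complete.*

*(ii) The class of ratios is complete.*

*(iii) Condition (C) holds.*

*Under (C), for every distribution and every Bayes ranking function there is a ratio $r$ such that, for two independent instances, $r(p(X))>r(p(X'))$ implies $\tau<\tau'$ almost surely.*

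The ratios have VC dimension at most $\binom K2$. Hence the least VC dimension of a complete class is either at most $\binom K2$ or infinite. In the finite case, a Bayes ranking solves the pairwise problem whose costs are its own local costs. In the infinite case, every class of finite VC dimension falls short for some distribution, even when the class probabilities are known and the score is chosen by an oracle.

## 4 Consequences for Ordinal Regression

An ordinal regression method uses a loss $l(t,\theta,y)$ with finitely many thresholds $\theta$. Its population target is $s_\theta(p(x))$, where $s_\theta(p)$ minimizes $\sum_kp_k\,l(t,\theta,k)$ over $t$. We take the smallest minimizer and consider the values of $\theta$ for which it exists.

Suppose that $l$ is built from arithmetic operations, exponentials, logarithms and maxima. This includes ordinal regression boosting, the proportional odds model and support vector ordinal regression. A family of sets defined by one first-order formula over the real exponential field has finite VC dimension (Wilkie 1996, Laskowski 1992). Theorem 2 therefore gives the following.

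**Corollary 1.** *If (C) fails, then for every such loss there is a distribution with $\sup_\theta U(s_\theta\circ p)<U^*$.*

For the proportional odds model with $\theta_1<\dots<\theta_{K-1}$, the target $s_\theta(p)$ is the unique root $t$ of

$$\sum_{j=1}^{K-1}\frac{p_j+p_{j+1}}{1+\exp(\theta_j-t)}=1-p_1.\tag{2}$$

Uematsu and Lee (2013) derived this equation and showed that for $K=3$ its solution is optimal for unit pairwise costs. No choice of measure extends that result to larger $K$.

**Corollary 2.** *Let $K\ge4$. For every nontrivial monotone measure, of any list length, there is a distribution under which no proportional odds score is Bayes.*

## 5 Consistency of Convex Risk Minimization

The minimizers of a pairwise or listwise convex risk need not form a class of finite VC dimension, so they require a separate argument.

A *convex surrogate* is a function $\phi:I^\ell\times\{1,\dots,K\}^\ell\to[0,\infty)$ that is convex on $I^\ell$ for fixed labels. Here $I$ is an interval and $\ell\ge1$ is arbitrary. Its risk is

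$$R(f)=E\,\phi\big(f(X_1),\dots,f(X_\ell);Y_1,\dots,Y_\ell\big).$$

It is *consistent at $\pi$* if, for every distribution with proportions $\pi$, $R(f_i)\to\inf R$ implies $U(f_i)\to U^*$. We allow a different surrogate for each $\pi$, which covers class reweighting.

The randomization allowed in $U^*$ does not make this requirement stronger. The noise can be made part of $X$ without changing $\inf R$. To see this, apply Jensen's inequality to the noise, conditionally on $|f|$ being below a bound that tends to infinity.

**Theorem 3.** *The following are equivalent.*

*(i) For every $\pi$, some convex surrogate is consistent at $\pi$.*

*(ii) For every $\pi$, one ratio is Bayes for all distributions with proportions $\pi$.*

*(iii) Condition (B) holds.*

*Under (B), the local costs at $\pi$ are nonnegative multiples of $a\wedge b$ for a ratio $a/b$, and this ratio is Bayes. The itemwise convex loss*

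$$\phi(t;y)=\text{const}-a_yt-b_y\sqrt{1-t^2},\qquad -1\le t\le1,\tag{3}$$

*satisfies*

$$U^*-U(f)\le c\,\sqrt{R(f)-\inf R},$$

*where $c$ depends only on $M$, $a$ and $b$.*

Thus whenever any pairwise or listwise convex surrogate is consistent for all distributions, an itemwise one is consistent at each $\pi$. The loss (3) is a weighted spherical scoring rule. The bound extends the bipartite regret bounds of Kotłowski et al. (2011) and Agarwal (2014) to every monotone measure for which convex consistency is possible.

## 6 Illustration with Standard Measures

Table 1 summarizes the calculations in this section.

Table 1: The strongest condition satisfied by each measure

| Measure | Condition | Optimal score |
|---|---|---|
| Pairwise costs of rank two, DCG, ERR, binary average precision | (A) | a fixed ratio |
| Fraction of concordant pairs, $K=3$, $n\ge3$ | (B) | a ratio determined by $\pi$ |
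| Product of two AUCs, $K=3$ | (C) | a ratio depending on the distribution |
| Unit pairwise costs, $K\ge4$ | none | no class of finite VC dimension suffices |
| VUS, graded average precision, NDCG, with $K,n\ge3$ | none | no class of finite VC dimension suffices |

### 6.1 Measures Based on Pairs and Tuples

For pairwise costs, take $n=2$ and $M(j,k)=-c_{jk}I(j<k)$. There is one swap matrix $D$, and all three conditions say that it has rank two. If $c_{1K}>0$, this is equivalent to (1). Indeed, (1) is the vanishing of certain $4\times4$ Pfaffians, and it gives $c_{1K}D=a\wedge b$ with $a_y=c_{1y}$ and $b_y=c_{yK}$. Unit costs violate (1) when $K\ge4$.

Let $K=3$, and let $M$ be the fraction of correctly ordered pairs among pairs with different labels. Here and below, $0/0=0$. The swap matrix depends only on the multiset of the other labels, so $C_t$ depends only on $\pi$. A nonzero skew-symmetric $3\times3$ matrix has rank two, so (B) holds. When all other labels equal $l$, the $(j,k)$ entry for $j>k$ is $1/(n-1)$ if $l\in\{j,k\}$ and $1/(2n-3)$ otherwise. Hence (A) fails for $n\ge3$.

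Next let $K=3$ and $n=4$. Let $M$ count the ways to divide the list into a pair reading $(2,1)$ and a pair reading $(3,2)$. If $P_{jk}$ is the probability that two ranked instances read $(j,k)$, then $U=6P_{21}P_{32}$ is proportional to a product of two AUCs. Moreover,

$$C_t=P_{32}\,e_2\wedge e_1+P_{21}\,e_3\wedge e_2.$$

This is independent of $t$, but its direction varies with the ranking at fixed $\pi$. So (C) holds and (B) fails.

For VUS, take $n=K$ and let $M$ be the indicator of $(K,\dots,1)$. Then $U$ equals $K!\prod_k\pi_k$ times the VUS. The matrices $C_0$ and $C_1$ are positive multiples of $e_K\wedge e_{K-1}$ and $e_2\wedge e_1$. Thus (C) fails for $K\ge3$.

### 6.2 Measures with Discounts

Let $0\le G_1<\dots<G_K$ be gains. The swap matrices of DCG are multiples of $G\wedge\mathbf 1$. The same holds for ERR (Chapelle et al. 2009), where $G_K\le1$ and $M=\sum_i i^{-1}G_{y_i}\prod_{l<i}(1-G_{y_l})$. Every monotone measure with $K=2$ satisfies (A).

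Graded average precision (Robertson et al. 2010) is

$$M=\frac{\sum_i i^{-1}\sum_{l\le i}\min(G_{y_l},G_{y_i})}{\sum_iG_{y_i}}.$$

For a swap at positions $i$ and $i+1$, the $(j,k)$ entry is $(h_j-h_k)/\{i(i+1)\sum_lG_{y_l}\}$, where $h_j=G_j+\sum_{l<i}\min(G_{y_l},G_j)$. Let $\pi\to e_2$. In the limit, the quotient $C_1(j,k)/C_0(j,k)$ is $n-1$ times as large at $(2,1)$ as at $(3,2)$. Hence (C) fails for $K,n\ge3$.

For NDCG (Järvelin and Kekäläinen 2002), put $d_i=1/\log(1+i)$ and $\delta_i=d_i-d_{i+1}$. The swap matrix at position $i$ is $\delta_iQ$, where the $(j,k)$ entry of $Q$ is $G_j-G_k$ divided by the ideal DCG of the list. The matrix $Q$ is a symmetric function of the other $n-2$ labels, and we extend it multilinearly.

Consider a ranking with two blocks, whose vectors of label masses are $u$ and $\pi-u$. Then $C_0=\delta_1Q(\pi^{n-2})$, where exponents denote repeated arguments. Between the blocks, the local cost is

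$$\sum_{i=0}^{n-2}\binom{n-2}{i}\delta_{i+1}\,Q\big(u^i,(\pi-u)^{n-2-i}\big).$$

Its linear term in $u$ is $(n-2)(\delta_2-\delta_1)Q(u,\pi^{n-3})$, and $\delta_2\ne\delta_1$. Under (C), every derivative of the nonzero matrix $Q(\pi^{n-2})$ with respect to $\pi$ is therefore a multiple of that matrix. Its direction is then constant, so $Q(e_1^{n-2})$ and $Q(e_K^{n-2})$ are proportional.

For $j>k$, the denominators of these two matrices are $d_1G_j+d_2G_k+\text{const}$ and $d_{n-1}G_j+d_nG_k+\text{const}$. Proportionality at the three noncollinear points $(G_2,G_1)$, $(G_3,G_1)$ and $(G_3,G_2)$ gives $d_1/d_2=d_{n-1}/d_n$. This is false because $d_i/d_{i+1}$ is strictly decreasing. Thus (C) fails for $K,n\ge3$.

## 7 Conclusion

We have characterized the monotone measures that can be optimized by a fixed score, by convex risk minimization, and by a class of scores with finite VC dimension. In all three cases the optimal score is a ratio of conditional expectations, and the local misranking costs decide which case applies.

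The negative results concern exact consistency over all distributions at a fixed list length. They do not give the size of the unavoidable regret, which may be small for long lists or near a restricted model. Quantifying that regret for particular measures remains open.

# Appendix

## Preliminaries

Let $\mathbb T$ be the algebra of noncommutative real polynomials in $e_1,\dots,e_K$, with terms of degree above $n$ discarded. Write $z_\alpha$ for the coefficient of the word $\alpha$ in $z$, and put

$$[u,v]=uv-vu,\qquad L(z)=n!\sum_{|\alpha|=n}M(\alpha)z_\alpha.$$

The *profile* of a rank variable is the density $m(t)$ of the vector measure $E[p(X);\tau\in dt]$. Its *signature* $z\in\mathbb T$ has constant term 1 and coefficients

$$z_{y_1\dots y_i}=\int_{t_1<\dots<t_i}m_{y_1}(t_1)\cdots m_{y_i}(t_i)\,dt_1\cdots dt_i.$$

Thus $U(f)=L(z)$.

We use two standard results, Chen's identity and Chow's theorem (Friz and Victoir 2010, Chapter 7). The signature of a concatenation is the product of the signatures. All signatures belong to the nilpotent group $\mathbb G=\exp\mathfrak g$, where $\mathfrak g$ is the Lie algebra generated by $\mathbb R^K$ in $\mathbb T$, and every element of $\mathbb G$ is a finite product of exponentials $e^v$, $v\in\mathbb R^K$.

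The logarithm identifies $\mathbb G$ with a vector space on which the group operations are polynomial. In particular, a polynomial identity that holds on a nonempty open subset holds everywhere.

For $g,z\in\mathbb G$, define the skew-symmetric matrix $\Omega_{g,z}$ by $\Omega_{g,z}(u,v)=L(g[u,v]g^{-1}z)$. With $h=g^{-1}z$,

$$\Omega_{g,z}=n!\sum_{\alpha,\beta}g_\alpha h_\beta D_{\alpha\beta}.\tag{4}$$

Differentiating products of exponentials shows that $\mathbb G$ spans $\mathbb T$. Hence the matrices (4) have the same span as the swap matrices.

For a profile $m$, let $g_t$ and $h_t$ be its signatures on $[0,t]$ and $[t,1]$. By (4), $\Omega_t:=\Omega_{g_t,z}=n(n-1)C_t$. Put $\psi(u,t)=L(g_tuh_t)$. From $g_t'=g_tm(t)$, $h_t'=-m(t)h_t$ and multilinearity of the signature, we obtain

$$\partial_t\psi(u,t)=\Omega_t(m(t),u),\qquad \frac{d}{d\varepsilon}U(m+\varepsilon\tilde m)\Big|_{\varepsilon=0}=\int_0^1\psi(\tilde m(t),t)\,dt.\tag{5}$$

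Call a skew-symmetric matrix *monotone* if it is nonzero and nonnegative below the diagonal. If there is positive mass on both sides of $t$, all coefficients of $g_t$ and $h_t$ are positive, so $\Omega_t$ is monotone.

**Lemma 1.** *(i) If $A$ is monotone, then $Av\ne0$ for every positive vector $v$. If it also has rank two, then $A=a\wedge b$ for a ratio $a/b$.*

*(ii) Let $A,A'$ be skew-symmetric. If $Av$ and $A'v$ are linearly dependent for all $v$ in a nonempty open subset of $\mathbb R^K$ or $\Delta$, then $A$ and $A'$ are linearly dependent.*

*Proof.* (i) The last nonzero row $b$ of $A$ is nonnegative, so $b(v)>0$. If the row space has basis $a,b$, then $A$ is a nonzero multiple of $a\wedge b$, and we rescale $a$.

(ii) The identities $(Av)_j(A'v)_k=(Av)_k(A'v)_j$ extend to all $v$. If $A\ne0$, it has two independent rows $j,k$. Unique factorization gives $(A'v)_j=c(Av)_j$ for a constant $c$, and the remaining identities give $A'=cA$. □

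For positive vectors, write $u\succ v$ if $u_k/v_k$ is strictly increasing in $k$. This likelihood ratio order is transitive and is preserved by small perturbations.

**Lemma 2.** *Suppose the instances are divided into finitely many ordered groups, with $p(x)\succ p(x')$ whenever $x$ is in an earlier group than $x'$. Ranking first by group, and then by $f$ within groups, has utility at least $U(f)$.*

*Proof.* Condition on the instances and their ranks. The new list is obtained by adjacent exchanges, each moving some $p$ above some $q$ with $p\succ q$. The expected gain is an average of the quantities $\sum_{j>k}D_{\alpha\beta}(j,k)(p_jq_k-p_kq_j)\ge0$. □

A *finite population* is a finite list of positive vectors $v_i$, with $P(X=i,Y=k)$ proportional to $v_{ik}$. We omit normalization, which multiplies all utilities by a common positive constant. A nonrandomized ranking then has signature $e^{u_1}\cdots e^{u_i}$, where each $u_j$ is the sum of the vectors in a block of tied instances.

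A *window* is a nonempty open cone of positive vectors. For windows, $V\succ V'$ means that $v\succ v'$ for all their members. Small conical neighborhoods of $(\rho,\rho^2,\dots,\rho^K)$, for decreasing values of $\rho>0$, give arbitrarily long ordered sequences of windows. A *chain* is a sequence $v_1\succ\dots\succ v_i$.

**Lemma 3.** *The signatures $e^{v_1}\cdots e^{v_i}$ of chains in a window $V$ contain a nonempty open subset $H(V)$ of $\mathbb G$.*

*Proof.* The images of the polynomial maps $(v_1,\dots,v_i)\mapsto e^{v_1}\cdots e^{v_i}$, $i\ge1$, cover $\mathbb G$. By Sard's theorem, one of these maps is a submersion somewhere, and hence on a dense set. The chains of that length in $V$ form a nonempty open set, which therefore contains a point of submersion. □

**Lemma 4.** *A Bayes ranking exists for every distribution. The uniform rank variable of any Bayes ranking maximizes $\psi(p(X),\cdot)$ almost surely.*

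*Proof.* Rankings correspond to couplings of the law of $p(X)$ with the uniform law, and these form a weakly compact set. Utility is the integral of a bounded function against the $n$-fold product of the coupling. This function is continuous except where ranks tie, which is a null set. Hence utility is continuous and attains its maximum.

Replace an optimal $\tau$ by another rank variable $\tau'$ with probability $\varepsilon$. By (5), $E\psi(p(X),\tau')\le E\psi(p(X),\tau)$. Given $X$, take $\tau'$ uniform on the best of $N$ equal subintervals. Letting $N\to\infty$ gives $E\max_t\psi(p(X),t)\le E\psi(p(X),\tau)$. □

The next lemma turns local costs into constraints on all nearly optimal rankings. Fix windows

$$V_1\succ O_1\succ V_1'\succ\dots\succ V_N\succ O_N\succ V_N'.$$

A *frame* is a choice of $h_j\in H(V_j)$ and $h_j'\in H(V_j')$ for $j=1,\dots,N$. For a frame, put

$$g_j=h_1h_1'\cdots h_{j-1}h_{j-1}'h_j,\qquad z=h_1h_1'\cdots h_Nh_N',\qquad A_j=\Omega_{g_j,z}.$$

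Say that $A$ *forces* $(p,q)$ if either $A(p,q)>0$, or $A(p,q)=0$ and $Ap,Aq$ are linearly independent.

**Lemma 5.** *Suppose $p_j,q_j\in O_j\cap\Delta$ and $A_j$ forces $(p_j,q_j)$ for each $j$. There are constants $c,c'>0$ and, for each $\varepsilon\in(0,1)$, a finite population such that every ranking satisfies*

$$U^*-U(f)\ge c\,\varepsilon^2\sum_j\mathrm{err}_j(f)-c'\varepsilon^3.$$

*Here $\mathrm{err}_j(f)$ is the probability that an instance with conditional law $q_j$ is placed above an independent one with law $p_j$. The set of conditional laws does not depend on $\varepsilon$.*

*Proof.* If $A_j(p_j,q_j)>0$, let the $j$th test group be $(p_j,q_j)$. Otherwise choose $w$ with $A_j(p_j,w)=A_j(w,q_j)=1$. Let $o_j\in O_j$ be the normalization of $p_j+\eta w$ for a small $\eta>0$, and take the group $(p_j,o_j,q_j)$. In either case, the listed members $u_i$ satisfy $A_j(u_i,u_l)\ge0$ for $i<l$, with strict inequality for consecutive members.

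The population consists of chains realizing the frame, together with the test members, each of mass $\varepsilon$. Its total mass stays between two positive constants. Apply Lemma 2, treating each chain member as a group of its own. This leaves $\mathrm{err}_j$ unchanged, so we may assume that $f$ has signature

$$h_1\gamma_1h_1'\cdots h_N\gamma_Nh_N',$$

where $\gamma_j=1+O(\varepsilon)$ is the signature of test group $j$.

Let $\gamma_j^*$ be the signature of the listed order. Let $\mu^j_{il}$ be the probability that $f$ inverts members $i<l$ of group $j$. The two signatures agree in degrees zero and one, and

$$\gamma_j^*-\gamma_j=\varepsilon^2\sum_{i<l}\mu^j_{il}[u_i,u_l]+O(\varepsilon^3)$$

uniformly in $f$. Using the listed orders therefore gains

$$\varepsilon^2\sum_j\sum_{i<l}\mu^j_{il}A_j(u_i,u_l)+O(\varepsilon^3).$$

For a group of three, $\mathrm{err}_j\le\mu^j_{12}+\mu^j_{23}$. The bound follows. □

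## Proof of Theorem 2

*(iii) implies (ii).* Take a Bayes ranking with uniform rank variable. By (C) and Lemma 1, $\Omega_t=\lambda(t)\,a\wedge b$ for a ratio $r=a/b$, with $\lambda>0$ on $(0,1)$. By (5),

$$\psi(p,t)-\psi(p,0)=b(p)\{F_a(t)-r(p)F_b(t)\},$$

where $F_a(t)=\int_0^t\lambda\,a(m)$ and $F_b(t)=\int_0^t\lambda\,b(m)$. The function $F_b$ is strictly increasing.

If $t$ and $t'$ are maximizers for $p$ and $p'$, adding the two optimality inequalities gives

$$\{r(p)-r(p')\}\{F_b(t')-F_b(t)\}\ge0.$$

Lemma 4 now proves the last assertion of the theorem. If $p(X)$ has a density, $r$ almost surely has no ties, so $r\circ p$ is itself Bayes.

*(ii) implies (i).* The inequality $r(p)>r(q)$ is equivalent to $(a\wedge b)(p,q)>0$. This is a homogeneous halfspace in the $\binom K2$ coordinates of $p\wedge q$.

*(i) implies (iii).* Suppose (C) fails and $\mathcal S$ is complete. Fix $N$. We first find pairs $(p_j,q_j)$ with the following property:

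(∗) For every $\sigma\in\{+,-\}^N$, there is a frame in which $A_j$ forces $(p_j,q_j)$ when $\sigma_j=+$ and forces $(q_j,p_j)$ when $\sigma_j=-$.

Since (C) fails, one of two cases occurs.

*Case 1: some $\Omega_{g,z}$ has rank at least four.* For each $j$, the polynomial map $(h_i,h_i')_{i\le N}\mapsto(g_j,z)$ sends $\mathbb G^{2N}$ onto $\mathbb G^2$. Thus $A_j$ has rank at least four on a dense open set, and one frame achieves this for all $j$.

Choose $p_j\in O_j\cap\Delta$. The hyperplane $\{q:A_j(p_j,q)=0\}$ contains $p_j$, and its image under $A_j$ has dimension at least three. It therefore contains $q_j\in O_j\cap\Delta$ with $A_jq_j$ independent of $A_jp_j$. Both orientations of the pair satisfy the definition of forcing, which proves (∗).

*Case 2: some $\Omega_{g,z}$ and $\Omega_{g',z}$ are linearly independent.* Consider the nonempty open set of $(h_j,h_j',\kappa_j)_{j\le N}\in\mathbb G^{3N}$ for which

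$$h_j,\ h_j\kappa_j\in H(V_j),\qquad h_j',\ \kappa_j^{-1}h_j'\in H(V_j').$$

The same density argument gives a point of this set at which $A_j^+=\Omega_{g_j,z}$ and $A_j^-=\Omega_{g_j\kappa_j,z}$ are independent for all $j$.

Use $(h_j,h_j')$ when $\sigma_j=+$ and $(h_j\kappa_j,\kappa_j^{-1}h_j')$ otherwise. The product of each pair is unchanged. Hence the $j$th matrix of this frame is $A_j^{\sigma_j}$, whatever the other signs are.

By Lemma 1(ii), there is $p_j\in O_j\cap\Delta$ with $A_j^+p_j$ and $A_j^-p_j$ independent. Choose $w$ with $A_j^\pm(p_j,w)=\pm1$, and let $q_j$ be the normalization of $p_j+\eta w$ for a small $\eta>0$. This proves (∗).

For each $\sigma$, take the population given by Lemma 5. Add to the instance a variable $\zeta$, uniform on the unit ball of $\{u:\sum_ku_k=0\}$, and change its conditional law from $p$ to $p+\varepsilon^3\zeta$. For small $\varepsilon$, the new $p(X)$ has a density on $\Delta$. Regarding $\zeta$ as noise in the original population shows that all utilities change by $O(\varepsilon^3)$ uniformly.

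By completeness, some $s_\sigma\in\mathcal S$ has regret at most $\varepsilon^3$ in the new problem. Lemma 5 shows that for independent $\zeta,\zeta'$, the difference

$$s_\sigma(p_j+\varepsilon^3\zeta)-s_\sigma(q_j+\varepsilon^3\zeta')$$

is nonzero and has sign $\sigma_j$ with probability $1-O(\varepsilon)$. There are only $N2^N$ such events, so for small $\varepsilon$ some $(\zeta,\zeta')$ satisfies them all. Thus $\mathcal S$ shatters $N$ pairs. Since $N$ is arbitrary, its VC dimension is infinite. □

## Proof of Theorem 1

Under (A), all swap matrices are nonnegative multiples of $a\wedge b$ for a ratio $r=a/b$. Moving $p$ above an adjacent $q$ gains a nonnegative multiple of $r(p)-r(q)$. Any list can therefore be changed into any sorted list without loss. This proves (ii), which implies (i).

If (A) fails, then either some $\Omega_{g,z}$ has rank at least four, or two matrices $\Omega_{g,z}$ and $\Omega_{g',z'}$ are independent. Take $N=1$ in the preceding proof. The first alternative is Case 1. In the second, density gives two frames with independent matrices, and we choose the pair as in Case 2. Thus (∗) holds, and every complete class shatters one pair. A single score cannot do so. □

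## Proof of Corollary 2

If (C) fails, apply Corollary 1. Otherwise let $p(X)$ be uniform on $\Delta$, and suppose $s_\theta\circ p$ is Bayes. By Theorem 2 and continuity, there is a ratio $r=a/b$ such that $r(p)>r(q)$ always implies $s_\theta(p)\ge s_\theta(q)$.

By (2), $s_\theta(p)-t$ has the sign of $\nu_t(p)$, where

$$\nu_t=(0,1,\dots,1)-\sum_{j=1}^{K-1}\frac{e_j+e_{j+1}}{1+\exp(\theta_j-t)}.$$

The first coordinate of $\nu_t$ is negative and the last is positive, so the hyperplane $\nu_t(p)=0$ meets $\Delta$. The ratio is constant on this section. Otherwise we could take $r(p)>r(q)$ in it and move $q$ slightly to the side where $s_\theta>t$.

It follows that $\nu_t\in\operatorname{span}(a,b)$ for every $t$. But the constant function and the $K-1$ logistic functions of $t$ are linearly independent. Hence the span of the $\nu_t$ contains every $e_j+e_{j+1}$ and has dimension at least $K-1\ge3$, a contradiction. □

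## Proof of Theorem 3

### Sufficiency of (B)

Fix $\pi$. By Lemma 1, every $\Omega_t$ equals $\lambda\,a\wedge b$ for one ratio $r=a/b$. The local costs are bounded, so $0\le\lambda\le\Lambda$ for a constant $\Lambda$.

Choose rank variables for $f$ and $r\circ p$ that are uniform under the law tilted by $b(p(X))$. Their profiles $m$ and $m^*$ satisfy $b(m)=b(m^*)=b(\pi)$. Put $\xi(t)=\int_0^t(m^*-m)$. Then $\xi(1)=0$ and $b(\xi)=0$, and the Neyman–Pearson lemma gives $a(\xi)\ge0$.

Each $m_\varepsilon=(1-\varepsilon)m+\varepsilon m^*$ is the profile of a ranking. By (5) and integration by parts,

$$\frac{d}{d\varepsilon}U(m_\varepsilon)=\int_0^1\Omega_t(\xi,m_\varepsilon)\,dt=b(\pi)\int_0^1\lambda_\varepsilon(t)\,a(\xi(t))\,dt\ge0.$$

So $r\circ p$ is Bayes, which proves (ii).

For two independent instances with laws $p,p'$ and ranks $\tau,\tau'$ under $f$, we have $b(\pi)\int_0^1\int_0^ta(m(s))\,ds\,dt=E[a(p)b(p')I(\tau<\tau')]$. The same identity holds for $m^*$. Subtracting and symmetrizing gives

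$$U^*-U(f)\le\Lambda\,b(\pi)\int_0^1a(\xi)\,dt=\Lambda\,E\big[\{(a\wedge b)(p,p')\}_+I(\tau>\tau')\big].$$

Write $(a(p),b(p))=\rho(\sin\theta_*,\cos\theta_*)$ and $f=\sin\theta$, with $\rho>0$ and both angles in the range of $\arcsin$. On an inverted pair,

$$(a\wedge b)(p,p')=\rho\rho'\sin(\theta_*-\theta_*')\le\rho\rho'\big(|\theta-\theta_*|+|\theta'-\theta_*'|\big).$$

The regret is thus at most $2\Lambda\,E[\rho]\,E[\rho|\theta-\theta_*|]$. For the loss (3),

$$R(f)-\inf R=E\big[\rho\{1-\cos(\theta-\theta_*)\}\big]\ge\tfrac15E[\rho(\theta-\theta_*)^2].$$

Since $\rho$ is bounded, the Cauchy–Schwarz inequality gives the regret bound, and hence (i).

### Necessity of (B)

Assume (i) or (ii). A finite population has only finitely many nonrandomized rankings, so under either assumption one of them is Bayes.

To *split* an instance with vector $v$ by $w$ is to replace it with two instances $x_\pm$ having vectors $v/2\pm w$. Here $w$ belongs to the box $\mathcal W=\{w:|w_k|<v_k/2\text{ for all }k\}$. A split preserves $\pi$ and cannot lower $U^*$. Call it *worthless* if $U^*$ is unchanged.

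**Lemma 6.** *Consider a nonrandomized Bayes ranking of a finite population. Let $A=\Omega_t$, where $t$ is any position in a block that is neither first nor last.*

*(a) $A(u,u')=0$ for the vectors $u,u'$ of any two instances in the block.*

*(b) For an instance in the block with vector $v$, the split by $w\in\mathcal W$ is worthless if and only if $A(v,w)=0$.*

*Proof.* (a) Let the block consist of $u_1,\dots,u_i$. Rearrange a fraction $\varepsilon$ of it, next to position $t$, in the listed order. The gain is

$$\tfrac12\varepsilon^2\sum_{j<l}A(u_j,u_l)+O(\varepsilon^3).$$

So the sum is nonpositive for every ordering of the instances. Reversing the ordering shows that it is zero. Comparing orderings that differ by an adjacent exchange shows that each term is zero.

(b) After a worthless split, the original ranking remains Bayes. Part (a) gives $A(v,w)=0$. Thus the set $\mathcal E$ of worthless splits lies in this hyperplane, which is proper by Lemma 1.

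For $w\notin\mathcal E$, no Bayes function ties $x_+$ and $x_-$. We construct a locally constant sign $\sigma$ on $\mathcal W\setminus\mathcal E$ with $\sigma(-w)=-\sigma(w)$. Under (ii), take the sign of the difference between the optimal ratio's values at $x_+$ and $x_-$.

Under (i), let $R_w$ be the risk after the split. By consistency and finiteness, there is $\delta>0$ such that every function within $\delta$ of $\inf R_w$ is Bayes. These functions form a convex set, so $f(x_+)-f(x_-)$ has a constant sign $\sigma(w)$ on it. Symmetry gives $\sigma(-w)=-\sigma(w)$.

The risk is a finite sum of nonnegative terms whose coefficients are positive and continuous in $w$. For any $\eta>0$ and $w'$ sufficiently near $w$, we therefore have

$$(1-\eta)R_w\le R_{w'}\le(1+\eta)R_w.$$

Sufficiently good minimizers of $R_{w'}$ are then within $\delta$ of $\inf R_w$. Hence $\sigma$ is locally constant.

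Suppose some $w_0\in\mathcal W$ in the hyperplane were outside $\mathcal E$. For any $w\in\mathcal W$ off the hyperplane, the segments from $w$ to $w_0$ and from $w_0$ to $-w$ would avoid $\mathcal E$. This contradicts the properties of $\sigma$. □

Fix windows $V\succ O\succ O'\succ V'$. Form a population from a chain with signature $g\in H(V)$, instances $v\in O$ and $v'\in O'$, and a chain with signature $h\in H(V')$. By Lemma 2, the listed order is Bayes, with signature $z=ge^ve^{v'}h$. The resulting quadruples $(g,v,v',z)$ form a nonempty open set. Restrict them to a product of nonempty open sets within it.

*Step 1: every $\Omega_{g,z}$ has rank at most two.* Put $A=\Omega_{g,z}$ and take a small $w$ with $A(v,w)=0$. By Lemma 6(b), splitting $v$ into $p=v/2+w$ and $q=v/2-w$ is worthless. So is a further split of $p$ by any small $w'$ with $A(p,w')=0$.

Apply Lemma 6(a) to the three tied pieces. It gives $A(q,w')=0$. Hence $Aq$ is a multiple of $Ap$, and so $Aw$ is a multiple of $Av$. Thus $A$ maps a hyperplane into a line and has rank at most two. This is a polynomial condition, so it holds for all $g,z\in\mathbb G$.

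*Step 2: for fixed $z$, the matrices $\Omega_{g,z}$ lie on one line.* Lemma 6(b) gives the same hyperplane at every position in the block of $v$. Therefore

$$\Omega_{ge^{tv},z}\,v\quad\text{and}\quad\Omega_{g,z}\,v\quad\text{are linearly dependent.}\tag{6}$$

As a polynomial identity, (6) holds for all $g,z,v,t$.

Fix $z$ for which $g\mapsto\Omega_{g,z}$ is not identically zero. Factor it as $\lambda(g)\omega(g)$, where $\lambda$ is a polynomial and the entries of $\omega$ are coprime polynomials. The entries of $\omega(g)v$ are then coprime as polynomials in $(g,v)$. Indeed, a common factor of degree zero in $v$ would divide $\omega$. One of degree one would give $\omega$ rank at most one, which is impossible for a nonzero skew-symmetric matrix.

The map $(g,v)\mapsto(ge^{tv},v)$ is a polynomial automorphism, so it preserves coprimality. By (6), $\omega(ge^{tv})v=c(t)\,\omega(g)v$, with $c(t)$ independent of $(g,v)$. The function $c$ is a nonzero polynomial satisfying $c(s+t)=c(s)c(t)$. Hence $c=1$, and

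$$\omega(ge^{tv})v=\omega(g)v.\tag{7}$$

Let $\partial_u$ denote differentiation along $t\mapsto ge^{tu}$ at $t=0$. It is linear in $u$. By (7) and skew-symmetry, the trilinear form $\Theta(u,v,w)=(\partial_u\omega)(v,w)$ is alternating. On the other hand,

$$\partial_u\Omega_{g,z}(v,w)=L\big(g[u,[v,w]]g^{-1}z\big).$$

The Jacobi identity therefore gives

$$(\partial_u\lambda)\,\omega(v,w)+(\partial_v\lambda)\,\omega(w,u)+(\partial_w\lambda)\,\omega(u,v)+3\lambda\,\Theta(u,v,w)=0.\tag{8}$$

Take $g$ with $\Omega_{g,z}\ne0$ and $u\in\ker\omega(g)$. By (7), $u$ stays in the kernel along the curve $ge^{tu}$. On this curve, (8) reads $\lambda'\omega+3\lambda\omega'=0$. Thus $\lambda\omega_{jk}^3$ is constant for each entry, and one of these constants is nonzero.

Because the factors are polynomials in $t$, $\lambda$ is a nonzero constant along the curve, and so $\omega'=0$. Hence $\Theta(u,\cdot,\cdot)=0$ for all $u\in\ker\omega(g)$. By Step 1, this kernel has codimension two. An alternating trilinear form on a two-dimensional quotient is zero, so $\Theta=0$ at $g$.

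By density, $\Theta=0$ everywhere. The exponentials generate $\mathbb G$, so $\omega$ is constant.

*Step 3: this line depends only on the degree-one part of $z$.* Let $\mathbb G^\circ$ be the open set of $z$ for which some $\Omega_{g,z}$ is nonzero. For $z\in\mathbb G^\circ$, let $\omega_z$ generate the line found in Step 2.

Return to the population above. Splitting $v$ by a small $w$ and placing $x_+$ above $x_-$ gives the signature

$$z_w=g\,e^{v/2+w}e^{v/2-w}e^{-v}g^{-1}z.$$

If $\omega_z(v,w)\ne0$, the split is not worthless. A nonrandomized ranking is Bayes, so Lemma 2 gives $\max\{L(z_w),L(z_{-w})\}>L(z)$.

On the hyperplane $\omega_z(v,w)=0$, continuity and worthlessness show that this maximum equals $L(z)$. The product of the polynomials $L(z_w)-L(z)$ and $L(z_{-w})-L(z)$ thus vanishes near zero in the hyperplane. One factor vanishes identically there, and by symmetry both do.

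For such $w$, both $z$ and $z_w$ are signatures of Bayes rankings of the split population. Apply Lemma 6(b) to $v'$ in each ranking. It shows that $\omega_{z_w}v'$ and $\omega_zv'$ are proportional. With $g,v,z,w$ fixed, $v'$ ranges over an open set. Lemma 1(ii) now gives

$$L(z_w)=L(z),\qquad\Omega_{g',z_w}\in\mathbb R\,\omega_z\quad\text{for all }g'\in\mathbb G.\tag{9}$$

To extend (9), substitute $w=A(v,u)u'-A(v,u')u$ with $A=\Omega_{g,z}$, and express the second assertion as linear dependence with $A$. Both assertions become polynomial identities that hold on an open set, and hence everywhere. When $Av\ne0$, the substitution covers the whole hyperplane. By continuity in $g$, (9) holds for all $z\in\mathbb G^\circ$, $g\in\mathbb G$, $v\notin\ker\omega_z$ and $w$ with $\omega_z(v,w)=0$.

By continuity again, (9) holds with $\kappa z$ in place of $z_w$ whenever

$$\kappa=g\,e^pe^qe^{-p-q}g^{-1},\qquad p\in\ker\omega_z\ \text{ or }\ q\in\ker\omega_z.$$

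These elements are closed under conjugation and inversion. Let $\mathcal N_z$ be the normal subgroup they generate.

The functional $L$ is constant on $\mathcal N_zz$. To see this, take a finite product of generators and replace every $(p,q)$ by $(tp,tq)$. For small $t$, all intermediate points lie in $\mathbb G^\circ$, and (9) preserves both $L$ and the line at each step. The resulting identity is polynomial in $t$, so it holds at $t=1$.

Now suppose $z,z'\in\mathbb G^\circ$ have the same degree-one part, while $\omega_z$ and $\omega_{z'}$ are independent. Let $\mathbb G_j$ be the $j$th term of the lower central series of $\mathbb G$. It consists of the elements with no terms of degrees $1,\dots,j-1$, and $\mathbb G_2/\mathbb G_3$ is the additive group $\bigwedge^2\mathbb R^K$.

A generator $\kappa$ has degree-two part $\frac12[p,q]$. Since $\omega_z$ has rank two, the image of $\mathcal N_z$ in $\bigwedge^2\mathbb R^K$ is the hyperplane annihilated by $\omega_z$. The hyperplane for $z'$ is different, so $\mathcal N=\mathcal N_{z'}\mathcal N_z$ maps onto $\mathbb G_2/\mathbb G_3$. The second and third terms of the lower central series of $\mathbb G/\mathcal N$ therefore coincide. By nilpotence they are trivial, so $\mathcal N=\mathbb G_2$.

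As $z'z^{-1}\in\mathbb G_2$, the cosets $\mathcal N_zz$ and $\mathcal N_{z'}z'$ intersect. Hence $L(z)=L(z')$.

The same conclusion holds after replacing $z$ by $g\exp(t[u,v])g^{-1}z$ for small $t$, since the degree-one part is unchanged and independence persists. Differentiating at $t=0$ gives $\Omega_{g,z}(u,v)=0$ for all $g,u,v$. This contradicts $z\in\mathbb G^\circ$ and completes Step 3.

The signature of every ranking lies in $\mathbb G^\circ$ and has degree-one part $\pi$. Steps 1–3 therefore prove (B). □
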